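# On Adaptive Tuning and Complete-Data Recovery with Noisy Labels: Method and Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Two questions arise when labels are scarce: how many labels can be missing without loss, and what it costs to tune a method that is trained on all available labels. This article shows that one quantity answers both. Consider a model with a fixed input distribution and conditional label densities bounded away from zero and infinity. Let $\rho_n$ be its minimax squared-error risk from $n$ labels. Suppose that the model is convex and that $n\rho_n$ exceeds a constant. Then the Le Cam deficiency of $n$ labeled and $u$ unlabeled observations relative to complete data is of order $\min\{1,u\sqrt{\rho_n/n}\}$. Under the logarithmic or binary squared loss, the worst-case price of matching the expected error of the best of $M$ arbitrary learning algorithms, each trained on all $n$ labels, is of order $\min\{\rho_n,\sqrt{\rho_n/n}\,\log M\}$. Without convexity, these statements hold with $\rho$ evaluated at constant multiples of $n$. The tuning bound comes from an explicit iterative scheme, which treats the algorithms as black boxes and requires no stability.

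**Keywords:** aggregation, Le Cam deficiency, oracle inequality, sample amplification, semisupervised learning

## 1. Introduction

Wang, Shen and Pan (2009) proposed a large margin method that replaces missing labels by an estimate of their conditional distribution. Their aim was to recover the performance available from complete data, and they studied it through convergence rates under clustering and smoothness assumptions. They left open how unlabeled data could make adaptive tuning of the regularization parameter possible. This article takes up strong forms of both questions. For recovery, we ask when every procedure based on complete data can be matched. For tuning, we ask how closely one procedure can match the best of $M$ algorithms when no label is withheld from any of them.

Existing theory for tuning is of two kinds. The first treats the candidates as fixed functions. The optimal remainder for squared loss is then $(\log M)/n$; see Yang (2000), Tsybakov (2003) and Catoni (2004). Applying this theory to algorithms requires splitting the sample, so the benchmark becomes the best algorithm trained on fewer labels. The same holds for oracle inequalities for cross-validation (van der Vaart, Dudoit and van der Laan, 2006). For an unstable algorithm, that benchmark may say little about the full sample.

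The second kind avoids splitting by restricting the candidates, for instance to projection or affine estimators in Gaussian regression (Leung and Barron, 2006; Dalalyan and Salmon, 2012; Bellec, 2018). Baraud, Giraud and Huet (2014) allow arbitrary estimators, at the cost of a leading constant larger than one and a term measuring their distance to prescribed linear spaces. To our knowledge, the optimal remainder for arbitrary algorithms at the same sample size has not been determined.

Recovery is a question about the information in additional observations (Le Cam, 1974; Mammen, 1986), now also called sample amplification (Axelrod et al., 2020). Axelrod et al. (2024) proved a general upper bound through chi-square estimation, and matching lower bounds for product models and several particular families. They also showed that amplification and estimation are not comparable in general.

This article determines both rates for every convex model with a fixed input distribution, label densities bounded away from zero and infinity, and $n\rho_n$ above a constant. With $N_n=\sqrt{n/\rho_n}$,

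$$
\text{loss from } u \text{ missing labels}\ \asymp\ \min\Big\{1,\frac{u}{N_n}\Big\},
\qquad
\text{price of tuning}\ \asymp\ \min\Big\{\rho_n,\frac{\log M}{N_n}\Big\}.
$$

The second relation is for the logarithmic or binary squared loss. It says that, until the price saturates at $\rho_n$, algorithms cost more to aggregate than fixed functions by the factor $\sqrt{n\rho_n}$.

The upper bound in the first relation is due to Axelrod et al. (2024). The other three bounds are the contribution of this article. The lower bounds need no product structure, smoothness or finite dimension. We also show that, for misclassification error with class probabilities in $[1/4,3/4]$, the price of tuning vanishes exactly when $\log M=o(\sqrt n)$.

Section 2 formulates the two problems, and Section 3 gives the tuning algorithm. Section 4 develops the theory, and Section 5 is a summary. Proofs are in the appendices.

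## 2. Methodology

### 2.1 Two Measures of Performance

Let $Z=(X,Y)$ have distribution $P$ on a product of standard Borel spaces. The input $X$ has distribution $\mu$, and $Y$ has conditional density $p(y|x)$ with respect to a probability measure $\nu$. In binary classification, $\nu$ is uniform on $\{-1,1\}$ and $p(y|x)=2P(Y=y|X=x)$. Multiclass problems are included, and a constant $X$ gives density estimation. The labeled sample is $S=(Z_1,\ldots,Z_n)\sim P^n$. Unlabeled inputs are independent draws from $\mu$.

For a model $\mathcal P$, the *deficiency* caused by $u$ missing labels is

$$
\Delta_n(u)=\inf_{\mathcal K}\ \sup_{P\in\mathcal P}\ \big\|\mathcal K(P^n\times\mu^u)-P^{n+u}\big\|_{TV},
$$

where $\mathcal K$ ranges over Markov kernels. If $\Delta_n(u)<\delta$, every complete-data procedure has a semisupervised counterpart whose risk is within $\delta$ of its own, for every loss with values in $[0,1]$.

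A *learner* $A$ is a measurable, possibly randomized map from $S$ to a prediction function. A semisupervised method is a learner whose randomization includes an unlabeled training set. For a loss $L$ with values in $[0,1]$, write $GE(A)=E\,L(A(S)(X),Y)$, where $(X,Y)\sim P$ is a new observation. The *price of tuning* is

$$
\Pi_n(M)=\sup_{A_1,\ldots,A_M}\ \inf_{\hat A}\ \sup_{P\in\mathcal P}\Big\{GE(\hat A)-\min_{j\le M}GE(A_j)\Big\}.
$$

Here $\hat A$ and all candidates receive the same number of labels. The candidates may be one method at $M$ values of a tuning parameter, or $M$ unrelated methods.

### 2.2 Imputing One Label

Fix $0\le n_0\le n$, and let $\hat q$ be a *pilot* conditional density computed from the first $n_0$ observations. For binary labels, $n_0=0$ and $\hat q\equiv1$ give a fair coin. Define

$$
\tau^2=\frac{1}{n+1-n_0}\,E\int\frac{(\hat q-p)^2}{p}\,d\nu\,d\mu. \tag{1}
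$$

An *exchange* acts on a sample $S$ and an input $x$ as follows. Draw $\tilde y$ from $\hat q(\cdot|x)$, and append $(x,\tilde y)$ in position $n+1$. Swap this entry with the entry in a uniformly chosen position of $\{n_0+1,\ldots,n+1\}$. Return the first $n$ entries as a new sample $S'$, and the last entry as a validation pair $Z'$.

**Lemma 1** *(Exchange) Let $S\sim P^n$ and $x\sim\mu$ be independent, and suppose $\tau<\infty$. Then $(S',Z')$ has a density $\Lambda$ with respect to $P^{n+1}$, and $E(\Lambda-1)^2=\tau^2$ under $P^{n+1}$.*

Lemma 1 is the one-point case of the shuffling argument of Axelrod et al. (2020, 2024). It supplies a validation pair while keeping the training sample at size $n$.

### 2.3 Connection with Existing Methods

Averaging a margin loss over the imputed label gives the efficient loss of Wang, Shen and Pan (2009). We draw the label instead, because an arbitrary learner must receive something that resembles a real sample.

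Garg et al. (2021) use randomly labeled inputs to bound generalization error. Feldman et al. (2026) apply sample amplification to the estimation of data-dependent probabilities. Limits on evaluating a fitted classifier are studied by Gastpar et al. (2024) and Talwar (2026). Our aim is to match the best expected error, and the method never estimates that error.

A direct use of Lemma 1 would create $m$ validation pairs at once and aggregate the learners fitted to the altered sample. For squared loss this gives a bound of order $m\tau+(\log M)/m$, which is at best $\sqrt{\tau\log M}$. The scheme below attains $\tau\log M$.

## 3. Computation

### 3.1 Iterative Scheme

The scheme makes a chain of exchanges and then follows the chain back to the observed sample. On the way back it updates exponential weights (Vovk, 1990). After each update it raises the small weights, so that the altered samples cannot discredit a good learner for long.

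**Algorithm 1:** (Tuning at full sample size)

*Step 1.* (Initialization) Specify $\eta,\gamma>0$ and an integer $K\ge1$. Draw $k$ uniformly from $\{0,\ldots,K-1\}$. Set $S^{(0)}=S$ and $w_j=1/M$ for all $j$.

*Step 2.* (Exchanges) For $t=1,\ldots,k$, apply an exchange to $S^{(t-1)}$ and an input $x_t$, obtaining $S^{(t)}$ and $Z^{(t)}=(X^{(t)},Y^{(t)})$.

*Step 3.* (Iteration) For $t=k,\ldots,1$, compute $L_j=L(A_j(S^{(t)})(X^{(t)}),Y^{(t)})$ and

$$
\tilde w_j=\frac{w_je^{-\eta L_j}}{\sum_i w_ie^{-\eta L_i}}. \tag{2}
$$

Then set $w_j=e^{-\phi_j}$, where $\phi_j\ge0$ and $\lambda\ge0$ solve

$$
\phi_j+\gamma\phi_j^2=\lambda-\log\tilde w_j\quad(j=1,\ldots,M),\qquad \sum_je^{-\phi_j}=1. \tag{3}
$$

*Step 4.* (Output) Fit the learners to the observed sample $S$. Either *average*, predicting $\sum_jw_jA_j(S)(x)$, or *select*, predicting $A_J(S)(x)$ with $J$ drawn from $w$.

The inputs $x_t$ can be supplied in two ways.

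- In the *semisupervised version*, they are unlabeled inputs not otherwise used by the learners. One weight vector then serves all future inputs, and selection returns a single value of the tuning parameter.
- In the *transductive version*, $x_1$ is the input at which a prediction is requested, and $x_{t+1}=X^{(t)}$. No unlabeled data are needed, but the weights depend on that input.

A run fits each learner at most $K$ times. Solving (3) is a monotone search in the scalar $\lambda$.

### 3.2 Oracle Inequality

Call $L$ *$\eta$-exp-concave* if its predictions form a convex set on which $e^{-\eta L(\cdot,y)}$ is concave for every $y$.

**Theorem 2** *(Oracle inequality) Suppose $\tau\le\bar\tau$ in (1), where $0<\bar\tau<\infty$. Take $K=\lceil1/\bar\tau\rceil$ and $\gamma=\bar\tau/\{2\log(eM)\}$. For arbitrary learners $A_1,\ldots,A_M$, both versions of Algorithm 1 satisfy the following.*

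*(a) If $L$ is $\eta$-exp-concave with values in $[0,1]$, averaging gives*

$$
GE(\hat A)\le\min_jGE(A_j)+\frac{2\bar\tau\log(eM)}{\eta}.
$$

*(b) For any $L$ with values in $[0,1]$, selection with $\eta=4\sqrt{\bar\tau\log(eM)}$ gives*

$$
GE(\hat A)\le\min_jGE(A_j)+\sqrt{\bar\tau\log(eM)}.
$$

Part (b) covers misclassification error and the rescaled $\psi$-loss. The learners may be discontinuous in the data, as local solutions of nonconvex programs can be.

For binary labels, write $\pi(x)=P(Y=1|X=x)$. The fair coin gives

$$
\tau^2=\frac1{n+1}\,E\,\frac{(\pi(X)-1/2)^2}{\pi(X)(1-\pi(X))}.
$$

The expectation is finite under Assumption E of Wang, Shen and Pan (2009) with exponent $\theta>1$. It is at most $1/3$ when $1/4\le\pi\le3/4$. An accurate pilot makes $\tau$ smaller.

Knowledge of $\bar\tau$ can be traded for a logarithm, using the fixed-share update of Herbster and Warmuth (1998).

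**Corollary 3** *Let $K\ge2$, and replace (3) by $w_j=(1-1/K)\tilde w_j+1/(KM)$. If $\tau<\infty$ and $L$ is as in Theorem 2(a), averaging gives*

$$
GE(\hat A)\le\min_jGE(A_j)+\frac1\eta\Big\{\frac{\log M+2}{K}+\frac\tau2\log(KM)\Big\}.
$$

For example, take $K=n$ and $n_0=\lfloor n/2\rfloor$, and let $e_n$ be the smallest Bayesian regret among the candidates. Suppose that the chi-square risk of the pilot is $O(e_n)$ and that $ne_n/\log^2(nM)\to\infty$. Then the regret of $\hat A$ is at most $(1+o(1))e_n$.

## 4. Statistical Learning Theory

### 4.1 Optimal Rates

Fix $\mu$, and identify $\mathcal P$ with a set of conditional densities. Let $\|\cdot\|$ be the norm of $L_2(\mu\times\nu)$. For $b>1$, let $\mathcal D$ be the set of all conditional densities with values in $[1/b,b]$.

**Assumption A.** (Noisy labels) $\mathcal P\subset\mathcal D$.

For binary labels, this says that $\pi(x)$ stays away from 0 and 1.

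**Assumption B.** (Loss) Predictions are label densities with values in $[1/b,b]$. The loss takes values in $[0,1]$ and is $\eta$-exp-concave. For some $\beta\ge1$ and all $p,q\in\mathcal D$,

$$
\beta^{-1}\|q-p\|^2\le E_p\big\{L(q(\cdot|X),Y)-L(p(\cdot|X),Y)\big\}\le\beta\|q-p\|^2.
$$

Assumption B holds for the logarithmic loss $\log(b/q(y))/(2\log b)$, with $\eta=2\log b$, by (7) below. It also holds for the binary squared loss $(1-q(y)/2)^2$, with $\eta=1/2$ and $\beta=4$.

Let

$$
\rho_k=\inf_{\hat p}\ \sup_{p\in\mathcal P}E\|\hat p-p\|^2
$$

be the minimax risk from $k$ labeled observations. Since $\mathcal D$ is closed and convex, estimators may be taken in $\mathcal D$.

**Theorem 4** *Under Assumptions A and B, there are an integer $a$ and constants $c,C>0$, depending only on $b,\eta,\beta$, such that for all $n\ge2$, $u\ge1$ and $M\ge2$,*

$$
\Delta_n(u)\le C\min\Big\{1,\ u\sqrt{\frac{\rho_{\lfloor n/2\rfloor}}{n}}\Big\},\qquad
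\Pi_n(M)\le C\min\Big\{\rho_n,\ \sqrt{\frac{\rho_{\lfloor n/2\rfloor}}{n}}\,\log M\Big\}.
$$

*If $n\rho_{an}\ge a$, then also*

$$
\Delta_n(u)\ge c\min\Big\{1,\ u\sqrt{\frac{\rho_{an}}{n}}\Big\},\qquad
\Pi_n(M)\ge c\min\Big\{\rho_{an},\ \sqrt{\frac{\rho_{an}}{n}}\,\log M\Big\}.
$$

The statements on $\Delta_n$ need only Assumption A, because the logarithmic loss is always available. The bounds match whenever multiplying the sample size by a constant changes the minimax risk by at most a constant factor. Convexity makes this automatic.

**Corollary 5** *(Optimality) Under Assumptions A and B, suppose that $\mathcal P$ is convex and that $n\rho_n\ge a'$. Then, for all $u\ge1$ and $M\ge2$,*

$$
\Delta_n(u)\asymp\min\Big\{1,\ u\sqrt{\frac{\rho_n}{n}}\Big\},\qquad
\Pi_n(M)\asymp\min\Big\{\rho_n,\ \sqrt{\frac{\rho_n}{n}}\,\log M\Big\}.
$$

*Here $a'$ and the implied constants depend only on $b,\eta,\beta$.*

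In such a model, complete data can be recovered asymptotically if and only if $u=o(\sqrt{n/\rho_n})$. Tuning is negligible relative to the minimax risk if and only if $\log M=o(\sqrt{n\rho_n})$.

The upper bounds use $\mu$ only through estimators of $p$. They therefore remain valid when $\mu$ varies over the model, with $\rho$ the minimax risk of the whole model. The lower bounds apply to each submodel with a common $\mu$. In particular, under Assumption A and with $u\ge n$, a clustering assumption can make the deficiency tend to zero only if knowledge of $\mu$ reduces $\rho_{an}$ to $O(1/n)$. This concerns recovery for all procedures, which is stronger than recovery of one convergence rate.

### 4.2 Theoretical Examples

Consider binary labels with $1/4\le\pi\le3/4$, and let $\mu$ be uniform on $[0,1]^d$. The three models in Table 1 are convex, and their minimax rates are classical; see Yang and Barron (1999) and Yang (1999). The last two columns follow from Corollary 5.

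| Model for $\pi$ | $\rho_n$ | Recovery if and only if | $\Pi_n(M)$ before saturation at $\rho_n$ |
|---|---|---|---|
| Constant on $k\le n$ equal cells, $k$ large | $k/n$ | $u=o(n/\sqrt k)$ | $\sqrt k\,(\log M)/n$ |
| Hölder ball of smoothness $s$ | $n^{-\frac{2s}{2s+d}}$ | $u=o\big(n^{\frac{4s+d}{4s+2d}}\big)$ | $n^{-\frac{4s+d}{4s+2d}}\log M$ |
| No further restriction | $1$ | $u=o(\sqrt n)$ | $(\log M)/\sqrt n$ |

Table 1: Orders of magnitude under the squared or logarithmic loss.

For misclassification error, the same arguments locate the threshold in $M$.

**Corollary 6** *Let $L$ be the misclassification loss. Let $\mathcal P$ consist of all distributions on $[0,1]\times\{-1,1\}$ with $1/4\le\pi\le3/4$. For an absolute constant $c>0$, all sufficiently large $n$ and all $M\ge2$,*

$$
c\min\Big\{1,\frac{\log M}{\sqrt n}\Big\}\le\Pi_n(M)\le\Big\{\frac{\log(eM)}{\sqrt{3n}}\Big\}^{1/2}.
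$$

*Thus $\Pi_n(M)\to0$ if and only if $\log M=o(\sqrt n)$. The lower bound holds with any amount of unlabeled data.*

The next result shows that the noise assumption cannot be dropped. It also shows that unlabeled data are necessary when tuning must return one of the candidates.

**Proposition 7** *Under the misclassification loss, the following hold for every $n$.*

*(a) There is a model with fixed $\mu$ and deterministic labels for which $\Delta_n(1)\ge1/12$ and $\Pi_n(2)\ge1/16$.*

*(b) There are a model with $\pi\equiv3/4$ and two learners with the following property. Every rule that selects one of them from $S$ alone has error at least $\min_jGE(A_j)+1/32$ under some distribution in the model.*

In the setting of (b), Theorem 2 reduces the excess to $O(n^{-1/4})$ with $\lceil\sqrt{3n}\rceil$ unlabeled inputs.

## 5. Summary

This article gives a tuning method whose expected error is compared, with leading constant one, to that of arbitrary learners trained on the entire sample. Under the conditions of Corollary 5, the minimax estimation rate determines both the optimal price of tuning and the number of labels that can be missing without loss.

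Three questions remain. For misclassification error, Corollary 6 gives the threshold in $M$ but not the exact rate. When the input distribution carries information about $p$, our upper and lower bounds need not agree. Finally, Algorithm 1 uses up to $\lceil1/\bar\tau\rceil$ fits of each learner, and we do not know whether fewer suffice.

## Appendix A. Technical Proofs

**Proof of Lemma 1:** Put $r=\hat q/p$. Since $\tau<\infty$, the pilot is almost surely absolutely continuous with respect to $p$. Before the swap, the $n+1$ entries have density $r(z_{n+1})$ with respect to $P^{n+1}$. The first $n_0$ entries determine $r$ and are never moved. A swap with position $i$ therefore gives density $r(z_i)$, and

$$
\Lambda=\frac1{n+1-n_0}\sum_{i=n_0+1}^{n+1}r(Z_i).
$$

Under $P^{n+1}$, given the first $n_0$ entries, the summands are independent with mean one and variance $\int(\hat q-p)^2/p\,d\nu\,d\mu$. This proves the lemma. For a randomized pilot, the same calculation holds jointly with its seed. ∎

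**Proof of Theorem 2:** Write $h=\log(eM)$.

*Step 1: The normalization in (3).* For each $\lambda\ge0$, the first equation of (3) has a unique solution $\phi_j\ge0$. It is continuous and strictly increasing in $\lambda$, and tends to infinity. At $\lambda=0$ we have $\phi_j\le-\log\tilde w_j$, so $\sum_je^{-\phi_j}\ge1$. Hence (3) has a unique solution.

With $w_j=e^{-\phi_j}$, equation (3) reads $\tilde w_j=e^\lambda w_je^{-\gamma\phi_j^2}$. Summing over $j$ and applying Jensen's inequality gives

$$
\lambda\le\gamma\sum_jw_j\phi_j^2\le\gamma\sum_jw_j\log^2(e/w_j)\le\gamma h^2,
$$

where the last step uses concavity of $\log^2$ on $[e,\infty)$. Therefore

$$
\phi_j+\gamma\phi_j^2\le-\log\tilde w_j+\gamma h^2. \tag{4}
$$

*Step 2: One update on genuine data.* Let $W_k(S,x)$ be the random weight vector produced by a run of depth $k$ from sample $S$ and requested input $x$. In the semisupervised version it does not depend on $x$. Let $(S,Z)\sim P^{n+1}$, with $Z=(X,Y)$. All seeds and unlabeled data are independent of $(S,Z)$ and are included in the expectations.

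Fix $j$. Put $\Phi_k=-E\log W_{k,j}(S,X)$, and let $R_k$ be the expected loss of the depth-$k$ prediction at $Z$. Then $\Phi_0=\log M$, each $\Phi_k$ is finite and nonnegative, and $GE(\hat A)=K^{-1}\sum_{k<K}R_k$.

Apply (2) to $W_k(S,X)$ with $L_i=L(A_i(S)(X),Y)$, and call the result $\tilde w$. Then

$$
-\log\tilde w_j=-\log W_{k,j}+\eta L_j+\log\sum_iW_{k,i}e^{-\eta L_i}.
$$

In case (a), exp-concavity bounds the last term by $-\eta$ times the loss of the averaged prediction. In case (b), Hoeffding's lemma bounds it by $-\eta\sum_iW_{k,i}L_i+\eta^2/8$. With $\zeta=0$ in case (a) and $\zeta=\eta^2/8$ in case (b),

$$
E(-\log\tilde w_j)\le\Phi_k-\eta\{R_k-GE(A_j)\}+\zeta. \tag{5}
$$

*Step 3: Change of measure.* Let $\phi$ be obtained from this $\tilde w$ through (3). A run of depth $k+1$ consists of three operations:

1. one exchange, which produces $(S^{(1)},Z^{(1)})$;
2. a run of depth $k$ from $(S^{(1)},X^{(1)})$, with new randomness for its exchanges;
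3. the updates (2) and (3), with fits on $S^{(1)}$ and losses at $Z^{(1)}$.

The second operation is indeed the same algorithm, because the entries defining the pilot have not moved. The last two operations are the construction of $\phi$, with $(S^{(1)},Z^{(1)})$ in place of $(S,Z)$. Lemma 1 therefore gives $\Phi_{k+1}=E(\Lambda\phi_j)$. Since $(\Lambda-1)\phi_j\le\gamma\phi_j^2+(\Lambda-1)^2/(4\gamma)$, inequalities (4) and (5) yield

$$
\Phi_{k+1}\le\Phi_k-\eta\{R_k-GE(A_j)\}+\zeta+\gamma h^2+\frac{\tau^2}{4\gamma}. \tag{6}
$$

By the choice of $\gamma$, the last two terms total at most $\bar\tau h$. Averaging (6) over $k<K$ gives

$$
\eta\{GE(\hat A)-GE(A_j)\}\le\frac{\log M}{K}+\bar\tau h+\zeta\le2\bar\tau h+\zeta.
$$

This proves (a). Substituting $\eta=4\sqrt{\bar\tau h}$ proves (b). ∎

**Proof of Corollary 3:** Now $\phi_j=-\log w_j$ satisfies $0\le\phi_j\le\log(KM)$ and $\phi_j\le-\log\tilde w_j+2/K$. Since $E\Lambda=1$,

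$$
E(\Lambda-1)\phi_j=E(\Lambda-1)\big\{\phi_j-\tfrac12\log(KM)\big\}\le\tfrac\tau2\log(KM).
$$

Thus (6) holds with its last two terms replaced by $2/K+(\tau/2)\log(KM)$. Averaging over $k$ completes the proof. ∎

We now prepare for Theorem 4. Integrals are with respect to $\mu\times\nu$. For $p,q\in\mathcal D$, the usual comparisons of the Hellinger, Kullback–Leibler and chi-square divergences give

$$
\frac{\|p-q\|^2}{4b}\le\int(\sqrt p-\sqrt q)^2\le\int p\log\frac pq\le b\|p-q\|^2,
\qquad
\int p\log^2\frac pq\le b^3\|p-q\|^2. \tag{7}
$$

The last inequality uses $|\log p-\log q|\le b|p-q|$.

Three large constants are chosen in order: $\kappa$, depending on $b,\beta$; then $v\ge\kappa^2\ge4$, depending on $b,\kappa$; then the integer $a$, depending on $b,v$. Call $T\subset\mathcal P$ an *$(n,\varepsilon)$-hard set* if

$$
n\varepsilon^2\ge v,\qquad |T|=\lceil e^{66bn\varepsilon^2}\rceil,\qquad
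\varepsilon<\|p-q\|\le4\varepsilon\ \text{ for distinct }p,q\in T.
$$

The next lemma is a form of the local entropy argument of Le Cam (1973) and Birgé (1983).

**Lemma 8** *If $n\rho_{an}\ge a$, there is an $(n,\varepsilon)$-hard set with $\varepsilon^2\ge\rho_{an}/a$.*

**Proof:** Put $\varepsilon_0^2=v\rho_{an}/a$, so that $n\varepsilon_0^2\ge v$. Suppose that there is no hard set with $\varepsilon\ge\varepsilon_0$.

For such $\varepsilon$, take a maximal $\varepsilon$-separated subset of any part of $\mathcal P$ of diameter at most $4\varepsilon$. It has fewer than $e^{66bn\varepsilon^2}$ elements, so the part is covered by that many sets of diameter at most $2\varepsilon$. By iteration, a part of diameter at most $2^{k+1}\varepsilon_0$ is covered by at most $\exp(66b\,4^kn\varepsilon_0^2)$ sets of diameter at most $2\varepsilon_0$.

Let $\mathcal N\subset\mathcal P$ be maximal with pairwise distances exceeding $2\varepsilon_0$. It is finite, and a ball of radius $2^k\varepsilon_0$ contains at most $\exp(66b\,4^kn\varepsilon_0^2)$ of its points. Let $\hat p$ maximize the likelihood of $an$ observations over $\mathcal N$.

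Fix the true $p$, and choose $p_0\in\mathcal N$ with $\|p-p_0\|\le2\varepsilon_0$. For $q\in\mathcal N$, we have $|\sqrt{q/p_0}-1|\le b|q-p_0|/2$. Together with (7), this gives

$$
\int p\sqrt{q/p_0}=\int\sqrt{qp_0}+\int(p-p_0)\big(\sqrt{q/p_0}-1\big)
\le1-\frac{\|q-p_0\|^2}{8b}+b\varepsilon_0\|q-p_0\|.
$$

If $\|q-p_0\|\ge16b^2\varepsilon_0$, the right side is at most $1-\|q-p_0\|^2/(16b)$. By Markov's inequality, the likelihood of $q$ then reaches that of $p_0$ with probability at most $\exp\{-an\|q-p_0\|^2/(16b)\}$. For $2^{k-1}\ge16b^2$ and $a\ge64b(66b+1)$, a union bound gives

$$
P\big(2^{k-1}\varepsilon_0<\|\hat p-p_0\|\le2^k\varepsilon_0\big)
\le\exp\Big\{4^kn\varepsilon_0^2\Big(66b-\frac a{64b}\Big)\Big\}\le e^{-4^k}.
$$

Summing over $k$ shows that $\rho_{an}\le C_b\varepsilon_0^2=C_bv\rho_{an}/a$, where $C_b$ depends only on $b$. This is a contradiction once $a>C_bv$. ∎

Let $T$ be an $(n,\varepsilon)$-hard set. Write $P_p$ for the distribution with conditional density $p$, and put $\bar P_k=|T|^{-1}\sum_{p\in T}P_p^k$. Define the information density and its mean by

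$$
\iota_k(p;s)=\log\frac{dP_p^k}{d\bar P_k}(s),\qquad D_k(p)=E_p\,\iota_k(p;S_k),
$$

where $S_k$ is a sample of size $k$. Under the uniform prior on $T$, the posterior probability of $p$ is $e^{\iota_k(p;s)}/|T|$. Let $\bar p_s$ be the posterior mean.

**Lemma 9** *For every $p\in T$ and $k\ge0$,*

$$
\frac1{4b}E_p\|p-\bar p_{S_k}\|^2\le D_{k+1}(p)-D_k(p)\le16b\varepsilon^2, \tag{8}
$$

$$
\operatorname{Var}_p\,\iota_k(p;S_k)\le16b^3k\varepsilon^2. \tag{9}
$$

*Every estimator based on $k\le2n$ observations satisfies*

$$
\frac1{|T|}\sum_{p\in T}E_p\|\hat p-p\|^2\ge\frac{\varepsilon^2}8. \tag{10}
$$

**Proof:** Bayes' formula gives

$$
\iota_{k+1}(p;s,(x,y))-\iota_k(p;s)=\log\frac{p(y|x)}{\bar p_s(y|x)}.
$$

Since $\bar p_s\in\mathcal D$ and $\|p-\bar p_s\|\le4\varepsilon$, (7) implies (8).

The function $\iota_k$ is symmetric in the observations. By the same identity and (7), deleting any one observation changes it by an amount with second moment at most $16b^3\varepsilon^2$. The Efron–Stein inequality states that $\operatorname{Var}f\le\sum_lE(f-f_l)^2$ for a function $f$ of independent variables, whenever $f_l$ does not depend on the $l$th variable. This gives (9).

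For $k\le2n$, the mutual information between a uniform $p\in T$ and $S_k$ is the average of $D_k(p)$, which is at most $32bn\varepsilon^2$. By Fano's inequality, any test identifies $p$ with probability at most

$$
\frac{32bn\varepsilon^2+\log2}{66bn\varepsilon^2}\le\frac12.
$$

An estimate lies within $\varepsilon/2$ of at most one member of $T$, so (10) follows. ∎

**Proof of Theorem 4:** The proof has four steps. Step 4 uses the random coding and strong converse arguments of information theory; see Polyanskiy, Poor and Verdú (2010).

*Step 1: Subadditivity.* We have

$$
\Delta_n(u+u')\le\Delta_n(u)+\Delta_n(u'),\qquad \Pi_n(MM')\le\Pi_n(M)+\Pi_n(M'). \tag{11}
$$

For the first inequality, apply a kernel for $u$. Then apply a kernel for $u'$ to the first $n$ outputs and the remaining unlabeled inputs, retaining the other $u$ outputs. The total variation errors add. For the second, divide the learners into $M'$ groups of size $M$, aggregate each group, and aggregate the results.

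Both quantities are also nondecreasing. For $\Pi_n$, learners can be repeated. For $\Delta_n$, a kernel can generate further inputs from the fixed $\mu$ and discard surplus outputs.

*Step 2: Upper bounds.* Take $n_0=\lfloor n/2\rfloor$. For any $\rho>\rho_{n_0}$, choose a pilot with $\sup_pE\|\hat q-p\|^2\le\rho$. Then $\tau^2\le2b\rho/n$. One exchange has total variation error $E|\Lambda-1|/2\le\tau/2$. By (11), $\Delta_n(u)\le u\sqrt{b\rho/(2n)}$.

Theorem 2(a) gives $\Pi_n(M)\le2\eta^{-1}\sqrt{2b\rho/n}\,\log(eM)$. Ignoring the candidates and using a nearly minimax estimator gives $\Pi_n(M)\le\beta\rho_n$. Letting $\rho\downarrow\rho_{n_0}$ proves the upper bounds.

For the lower bounds, take $T$ from Lemma 8 and put $V=\sqrt n\,\varepsilon$. Note that $V\ge\sqrt v\ge\kappa$.

*Step 3: Lower bound for the deficiency.* Set

$$
u_0=\lceil\kappa\sqrt n/\varepsilon\rceil\le n,\qquad g=\frac{u_0\varepsilon^2}{64b}\ge\frac{\kappa V}{64b}.
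$$

By (8) and (10), the gain $D_{n+u_0}(p)-D_n(p)$ lies in $[0,1024b^2g]$ and has average at least $2g$ over $T$. It is therefore at least $g$ for a fraction at least $1/(1024b^2)$ of $T$.

Suppose that a kernel produces $S'$ whose distribution is within $1/2$ of $P_p^{n+u_0}$ for every $p\in T$. Consider a $p$ with gain at least $g$. For genuine samples, (9) and Chebyshev's inequality show that the events

$$
\iota_n>D_n(p)+g/4\qquad\text{and}\qquad\iota_{n+u_0}<D_{n+u_0}(p)-g/4
$$

have probabilities summing to at most $768b^3V^2/g^2$. This is at most $1/4$ for large $\kappa$. Evaluating the second event at $S'$ adds at most $1/2$. Hence, with probability at least $1/4$,

$$
\iota_{n+u_0}(p;S')-\iota_n(p;S)\ge g/2. \tag{12}
$$

Now let $p$ be uniform on $T$. The unlabeled inputs carry no information about $p$, so $p$ and $S'$ are conditionally independent given $S$. Consequently,

$$
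E\big[e^{\iota_{n+u_0}(p;S')-\iota_n(p;S)}\,\big|\,S,S'\big]=\frac1{|T|}\sum_{q\in T}e^{\iota_{n+u_0}(q;S')}=1.
$$

By Markov's inequality, (12) has probability at most $e^{-g/2}$. Thus $1/(4096b^2)\le e^{-g/2}$, which is false for large $\kappa$. It follows that $\Delta_n(u_0)\ge1/2$.

Since $\varepsilon\le b$, we have $u_0\le(\kappa+b)\sqrt n/\varepsilon$. Step 1 now gives

$$
\Delta_n(u)\ge\frac1{2\lceil u_0/u\rceil}\ge c\min\Big\{1,\frac{u\varepsilon}{\sqrt n}\Big\}.
$$

*Step 4: Lower bound for tuning.* We construct submodels that are easy to estimate separately but have a difficult union.

By (8), $0\le D_n(p)\le16bV^2$. This range is covered by at most $17bV$ intervals of length $V$. Hence there are $T'\subset T$ and $D\in[0,16bV^2]$ such that

$$
|T'|\ge\frac{|T|}{17bV},\qquad D\le D_n(p)\le D+V\quad(p\in T').
$$

Put $t=\kappa V$ and $\delta=16b^3/(\kappa-1)^2$. By (9),

$$
P_p\big(|\iota_n(p;S)-D|>t\big)\le\delta\qquad(p\in T'). \tag{13}
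$$

Let $\ell=\lceil e^{D-2t}\rceil$ and $M_0=\lceil e^{4t}\rceil$. For large $v$,

$$
e^{D+2t}\le\ell M_0\le4e^{16bV^2+4\kappa V}\le|T'|.
$$

Draw disjoint sets $T_1,\ldots,T_{M_0}\subset T'$, each of size $\ell$, uniformly at random. Let $T^*$ be their union, and let $A_j$ be the maximum likelihood estimator over $T_j$.

Choose $p$ uniformly from $T^*$, let $j(p)$ be the index of its set, and draw $S\sim P_p^n$. If $A_{j(p)}(S)\ne p$, then either $\iota_n(p;S)<D-t$, or another member $q$ of the same set has $\iota_n(q;S)\ge D-t$. Since $\sum_{q\in T}e^{\iota_n(q;S)}=|T|$, at most $|T|e^{t-D}$ members of $T$ satisfy the latter inequality. Given $(p,S)$, the other $\ell-1\le e^{D-2t}$ members of the set form a uniform subset of $T'\setminus\{p\}$. Therefore, for large $v$,

$$
P\big(A_{j(p)}(S)\ne p\big)\le\delta+\frac{|T|e^{-t}}{|T'|-1}\le\delta+34bVe^{-\kappa V}\le2\delta. \tag{14}
$$

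Fix sets for which the error probability in (14) is at most $2\delta$. By Assumption B, the average over $T^*$ of the smallest Bayesian regret among these learners is at most $32\beta\delta\varepsilon^2$.

On the other hand, let $\varphi$ be any randomized test with values in $T^*$. By (13) and a change of measure, for large $\kappa$,

$$
\frac1{|T^*|}\sum_{p\in T^*}P_p(\varphi=p)
\le\delta+\frac{e^{D+t}}{\ell M_0}\sum_{p\in T^*}\bar P_n(\varphi=p)
\le\delta+e^{-t}\le\frac12. \tag{15}
$$

As in (10), every learner then has average regret at least $\varepsilon^2/(8\beta)$ over $T^*$. Taking $\kappa$ so large that $\delta\le1/(512\beta^2)$ gives $\Pi_n(M_0)\ge\varepsilon^2/(16\beta)$.

Since $\log M_0\le5\kappa V$, Step 1 yields

$$
\Pi_n(M)\ge\frac{\Pi_n(M_0)}{\lceil\log M_0/\log M\rceil}\ge c\min\Big\{\varepsilon^2,\frac{\varepsilon\log M}{\sqrt n}\Big\}.
$$

Substituting $\varepsilon^2\ge\rho_{an}/a$ in Steps 3 and 4 completes the proof. ∎

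**Proof of Corollary 5:** Take $a'=32a^4b^2$ and $n'=\lfloor n/(2a)\rfloor$. Since $\rho_n\le b^2$, we have $n\ge4a$, so $n'\ge n/(4a)$. Also $\rho_{an'}\ge\rho_{\lfloor n/2\rfloor}\ge\rho_n$, whence $n'\rho_{an'}\ge a$. Lemma 8 gives an $(n',\varepsilon)$-hard set with $\varepsilon^2\ge\rho_{\lfloor n/2\rfloor}/a$.

Contract this set toward one of its points by the factor $\sqrt{n'/(an)}$. By convexity, the result lies in $\mathcal P$. It is $(an,\varepsilon')$-hard, where $an\varepsilon'^2=n'\varepsilon^2$. By (10),

$$
\rho_{an}\ge\frac{\varepsilon'^2}8\ge\frac{\rho_{\lfloor n/2\rfloor}}{32a^3}.
$$

Thus $\rho_{\lfloor n/2\rfloor}\asymp\rho_n\asymp\rho_{an}$ and $n\rho_{an}\ge a$. The result follows from Theorem 4. ∎

## Appendix B. Verification of the Examples in Section 4.2

**Proof of Corollary 6:** The upper bound is Theorem 2(b), in the transductive version, with a fair coin and $\bar\tau=(3n)^{-1/2}$.

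For the lower bound, let $X$ be uniform on $[0,1]$, and let $r_i(X)$ be its $i$th binary digit, written as a sign. The densities $p_i(y|x)=1+yr_i(x)/2$ satisfy Assumption A with $b=2$, and their pairwise distances equal $1/\sqrt2$. For $n\ge4v$, an initial segment of them is an $(n,1/2)$-hard set.

Repeat Step 4 of the proof of Theorem 4, letting a learner output the classifier $r_i$ when its maximum likelihood estimate is $p_i$. Under $p_i$, a classifier $f$ has regret $P(f(X)\ne r_i(X))/2$. This is below $1/8$ for at most one $i$. By (15), every learner therefore has average regret at least $1/16$. Each $r_l$ has regret at most $1/4$, so (14) bounds the average regret of the best candidate by $\delta/2$.

Hence $\Pi_n(M_0)\ge1/32$ on this submodel, with $\log M_0=O(\sqrt n)$, and (11) gives the result. Unlabeled data are uninformative here because $\mu$ is fixed. ∎

**Proof of Proposition 7:** We use parities, as Gastpar et al. (2024) do for error estimation. Let $\theta$ and $\xi$ be independent and uniform on $\mathbb F_2^{n+1}$. A square random matrix over $\mathbb F_2$ is invertible with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$.

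Let $G$ be the event that the first $n$ coordinates of $\xi_1,\ldots,\xi_n$ form an invertible matrix. On $G$, the values $\langle\theta,\xi_i\rangle$ leave exactly two solutions $\theta^{(0)}$ and $\theta^{(1)}$, indexed by their last coordinate. They have equal posterior probability, and their parities disagree on half of the inputs.

(a) Take $X=\xi$ and $Y=(-1)^{\langle\theta,\xi\rangle}$. Let $A_j$ be the Bayes classifier for the uniform prior on $\{\theta_{n+1}=j\}$. Given any sample, knowing $\theta_{n+1}$ cannot increase the Bayes risk. On $G$ it reduces that risk from $1/4$ to zero. Hence $\Pi_n(2)\ge P(G)/4\ge1/16$.

For the deficiency, let $\omega>1/4$ be the probability that $n+1$ inputs are linearly independent. Consider a kernel with error at most $\delta$. Its output has independent inputs with probability at most $\omega+\delta$. It has independent inputs and correct labels with probability at least $\omega-\delta$. An output with independent inputs is consistent with only one $\theta$, whose posterior probability given $S$ is at most $1/2$. Thus $\omega-\delta\le(\omega+\delta)/2$, and $\delta\ge1/12$.

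(b) Take $X=(\xi,\langle\theta,\xi\rangle)$, and let $Y$ be independent of $X$ with $P(Y=1)=3/4$. On $G$, let $A_j$ predict $1$ at $(\xi,z)$ exactly when $z=\langle\theta^{(j)},\xi\rangle$. Off $G$, let both learners predict $1$ everywhere.

On $G$, the learner with $j=\theta_{n+1}$ has error $1/4$, and the other has error $1/2$. A rule based on $S$ selects the wrong one with conditional probability $1/2$. Its excess error, averaged over $\theta$, is therefore $P(G)/8\ge1/32$. ∎
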